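# Exact Coverage Costs More than Projection on Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

After a bandit experiment, one usually wants a confidence interval for a single coefficient. The adaptively weighted M-estimators of Zhang, Janson and Murphy (2021) provide one by projecting a confidence ellipsoid, which is conservative. We show that removing this conservativeness, by any method, can cost far more than keeping it. We consider all confidence sets that are valid under every bandit algorithm clipped at $\epsilon$ and that have nominal coverage when the design happens to be non-adaptive. In Gaussian linear contextual bandits we determine their exact power envelope at every batched design. It is governed by a variance bound, given by a convex program, that can exceed the Cramér–Rao bound by a factor of order $1/\epsilon$. With three arms, every such set for a treatment effect can be forced to have length of order $(\epsilon T)^{-1/2}$, while the projected interval has length of order $T^{-1/2}$. Knowing the algorithm does not restore the usual normal approximation either. For one explicit algorithm, no estimator with normal z-statistics for all contrasts has smaller worst-case variance inflation than the estimator that uses only forced exploration.

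## 1 Introduction

Bandit algorithms assign actions using earlier outcomes, and this invalidates many classical confidence intervals. Zhang, Janson and Murphy (2021), henceforth ZJM, showed that square-root importance weights give an asymptotically exact confidence ellipsoid for the whole parameter vector. Their method needs only the logged action probabilities, whatever algorithm produced them.

Scientific questions tend to concern one coefficient: is one treatment better than another, or does its effect depend on the context? For these questions ZJM project their ellipsoid, which gives more than nominal coverage. They also simulate ordinary, non-projected Wald regions. These behave well, but ZJM have no guarantee for them. One might therefore expect a better proof or a better estimator to make projection unnecessary.

We show that this expectation is wrong. **A valid procedure that uses its full error level on fixed designs can be forced to waste almost all of the data, on the same designs where the projected interval is efficient up to a constant.**

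- Theorems 1 and 2 give the exact power envelope for such procedures. They place no restriction on the form of the estimator or confidence set.
- Corollary 2 shows that, with three or more arms and little clipping, these procedures can essentially use only comparisons between arms sampled at the same time.
- Theorem 3 gives a sharp lower bound for normal z-statistics when the analyst knows the entire algorithm.

In particular, the non-projected interval of ZJM is not uniformly valid, already with three arms and their clipping level of $0.05$.

## 2 Problem Formulation

Contexts $X_t$ are i.i.d. from a known distribution on a finite set, and the action set $\mathcal A$ is finite. Potential outcomes are
$$Y_t(a)=\phi(X_t,a)^\top\theta+\xi_t ,$$
where the $\xi_t$ are i.i.d. $\mathcal N(0,1)$ and independent of the contexts. The parameter lies in a bounded open set $\Theta\subset\mathbb R^d$ containing $0$. Write $\phi_t=\phi(X_t,A_t)$ and $Y_t=Y_t(A_t)$. A multi-armed bandit is the case $\phi(x,a)=e_a$. The target is $c^\top\theta$ for a fixed $c\neq0$. Our lower bounds carry over to any model containing this one.

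A *rule* is a table of action probabilities $p(a\mid x)\ge\epsilon$, where $0<\epsilon<1/|\mathcal A|$. The largest possible probability is $q=1-(|\mathcal A|-1)\epsilon$, and a rule *favors* an action if it gives it probability $q$. We assume that the features span $\mathbb R^d$, so the information matrix $G(p)=\mathbb E_p[\phi_t\phi_t^\top]$ is positive definite.

An *algorithm* $\pi$, which may depend on $T$, selects the rule $\pi_t$ as a measurable function of the history $\mathcal H_{t-1}=\{X_s,A_s,Y_s\}_{s<t}$. A *confidence set* $C_T\subset\mathbb R$ is a measurable function of the log $\{X_t,A_t,Y_t,\pi_t\}_{t\le T}$ and an independent random seed.

A *schedule* $\mathbf p=(p_1,\dots,p_n)$ is the non-adaptive algorithm that uses rule $p_j$ in the $j$th of $n$ equal batches. We fix $n$ and let $T\to\infty$ through multiples of $n$. Put $S_j=G(p_j)/n$ and $S=\sum_jS_j$. We write $\|v\|_B^2=v^\top Bv$ and $z_u=\Phi^{-1}(u)$.

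Two existing methods serve as benchmarks.

**Adaptively weighted least squares (AW-LS).** ZJM minimize $\sum_tW_t(Y_t-\phi_t^\top\theta)^2$ with $W_t=\pi_t(A_t\mid X_t)^{-1/2}$. Let $K_T=T^{-1}\sum_tW_t\phi_t\phi_t^\top$ and $\Sigma=\sum_a\mathbb E[\phi(X_t,a)\phi(X_t,a)^\top]$. Then
$$K_T\sqrt T(\hat\theta_T-\theta)=T^{-1/2}\sum_tW_t\phi_t\xi_t\ \xrightarrow{D}\ \mathcal N(0,\Sigma).$$
The convergence is uniform over $\theta$ and $\pi$, because the summands are martingale differences with conditional covariance $\Sigma$ and bounded fourth moments. With $\hat V_T=K_T^{-1}\Sigma K_T^{-1}$, the *projected* interval is
$$c^\top\hat\theta_T\pm\big(\chi^2_{d,1-\alpha}\,c^\top\hat V_Tc/T\big)^{1/2}.$$
The *non-projected* interval uses $\chi^2_{1,1-\alpha}$ instead.

**Forced exploration only.** Keep round $t$ with probability $\epsilon/\pi_t(A_t\mid X_t)$. Under every algorithm the kept data are i.i.d. Least squares on them is asymptotically normal with covariance $(\epsilon\Sigma)^{-1}$.

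## 3 Limits of Non-Conservative Inference

Define the seminorm
$$N(D)=\max_{\text{rules }p}\ \min_{\lambda\in\mathbb R}\ \|D-\lambda c\|_{G(p)^{-1}},\qquad D\in\mathbb R^d .$$
Our variance bound at the schedule $\mathbf p$ is
$$V^*=\min_{b_1+\dots+b_n=c}\ \max_{1\le j\le n}\left\{\sum_{i\le j}b_i^\top S_i^{-1}b_i+\frac{N(b_1+\dots+b_j)^2}{1-j/n}\right\},\tag{1}$$
where the last fraction is $0$ for $j=n$. Keeping only the term $j=n$ gives the Cramér–Rao bound $c^\top S^{-1}c$.

### 3.1 Intuition for the Variance Bound

Take three arms and negligible $\epsilon$, and test $\theta_1=\theta_2$. Suppose the first half of the experiment samples arm 1. The second half could sample arm 2 or arm 3. Each continuation has its own conditional probability of rejection given the first half.

If the test has size $\alpha$ under both continuations, these two probabilities must agree under the null. Otherwise, an algorithm that picks the larger one would push the size above $\alpha$. The probability for arm 3 cannot depend on $\theta_2$, because arm 2 is never sampled. Hence the probability for arm 2 does not depend on $\theta_2$ either. The test has no power, although arms 1 and 2 each have $T/2$ observations.

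Equation (1) quantifies this effect. Suppose batch $i$ is used to estimate $b_i^\top\theta$, with variance $b_i^\top S_i^{-1}b_i$. After $j$ batches, the running total involves nuisance parameters unless $b_1+\dots+b_j$ is a multiple of $c$. The second term in (1) is the variance needed to cancel them under the least favorable continuation. It must be held in reserve even if that continuation never occurs.

### 3.2 Power Envelope and Confidence Sets

Fix $\alpha\in(0,1)$ and $\eta\in[0,\alpha]$.

**Condition 1 (Uniform Validity).**
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta,\ \pi}\ \mathbb P_{\theta,\pi}(c^\top\theta\notin C_T)\le\alpha .$$

The projected interval satisfies Condition 1. The analyst sees the probabilities that were used, but need not know what the algorithm would have done on other data.

**Condition 2 (Calibration on Fixed Designs).** For every $n$-batch schedule $\mathbf p$ and every sequence $\theta_T=\theta+h/\sqrt T$ with $\theta\in\Theta$ and $h\in\mathbb R^d$,
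$$\liminf_{T\to\infty}\ \mathbb P_{\theta_T,\mathbf p}(c^\top\theta_T\notin C_T)\ge\alpha-\eta .$$

We call $C_T$ *calibrated* if Condition 2 holds with $\eta=0$. This condition concerns only independent data. Any Wald interval built from a regular, asymptotically normal estimator and a consistent standard error is calibrated.

For $s\ge0$, let $\Psi_s(u)=\Phi(\Phi^{-1}(u)+s)$, with $\Psi_s(0)=0$. This is the power of the best level-$u$ test of $\mathcal N(0,1)$ against $\mathcal N(s,1)$.

**Theorem 1 (Power Envelope).** Under Conditions 1 and 2, for every schedule $\mathbf p$, $\theta\in\Theta$ and $\delta\in\mathbb R$,
$$\limsup_{T\to\infty}\ \mathbb P_{\theta,\mathbf p}\big(c^\top\theta+\delta/\sqrt T\notin C_T\big)\le\Psi_{|\delta|/\sqrt{V^*}}(\alpha)+M\,\Psi_{M|\delta|}(\eta).\tag{2}$$
The finite constant $M$ depends only on the model, $\epsilon$, $c$ and $\mathbf p$. For calibrated sets the last term is zero.

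**Theorem 2 (Sharpness).** For every schedule $\mathbf p$ there are statistics $\hat\psi_T$ and $\Lambda_T$, computed from the log and a random seed, such that
$$\sqrt T\,(\hat\psi_T-\Lambda_T\,c^\top\theta)\xrightarrow{D}\mathcal N(0,V^*)\quad\text{uniformly over }\theta\text{ and }\pi,$$
and $\Lambda_T=1$ whenever the logged rules follow $\mathbf p$.

Inverting this pivot gives valid, calibrated sets. The two one-sided sets attain equality in (2) for all $\delta>0$ and all $\delta<0$, respectively. On $\mathbf p$, the two-sided set is a Wald interval with variance $V^*$.

**Corollary 1 (Length and Variance).** Let $C_T$ be uniformly valid and calibrated.

(i) Its Lebesgue measure satisfies $\liminf_T\sqrt T\,\mathbb E_{\theta,\mathbf p}|C_T|\ge2z_{1-\alpha}\sqrt{V^*}$.

(ii) If under $(\theta,\mathbf p)$ it is a two-sided Wald interval, for an asymptotically normal estimator with consistently estimated variance $V>0$, then $V\ge V^*$.

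These bounds also apply to any adaptive algorithm that follows $\mathbf p$ with probability tending to one. The law of its log is then asymptotically the same, in total variation, as under $\mathbf p$.

### 3.3 Concurrent Comparisons

Consider a multi-armed bandit with $c=e_1-e_2$. If the arms are compared only within batches, the information about $\theta_1-\theta_2$ is
$$I_{\rm con}=\frac1n\sum_{j=1}^n\frac{p_j(1)\,p_j(2)}{p_j(1)+p_j(2)} .$$
This is all the information there would be if each batch had its own unknown baseline reward.

**Corollary 2 (Only Concurrent Data Count).** Suppose there are at least three arms, and put $\beta_j=p_j(2)/(p_j(1)+p_j(2))$. Then
$$\sqrt{I_{\rm con}}\ \le\ \frac1{\sqrt{V^*}}\ \le\ \sqrt{I_{\rm con}}+\sqrt{2\epsilon}\,\sum_{j<n}|\beta_{j+1}-\beta_j| .$$

For a fixed schedule and small $\epsilon$, a calibrated analysis is therefore no more precise than one that allows arbitrary drift between batches. This holds even though the environment is known to be stationary.

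### 3.4 Knowing the Algorithm

Theorem 1 uses validity under many algorithms. We now require it under only one, and ask for what a multivariate normal approximation promises: a normal z-statistic for every contrast of a single estimator.

The algorithm has three arms and favors arm 3 for the first $T/2$ rounds. It sets $J_T=1$ if the outcomes of arm 3 have positive sum, and $J_T=2$ otherwise. It then favors arm $J_T$. With $m=(1-\epsilon)/2$, the two possible information matrices are
$$S^{(1)}=\operatorname{diag}(m,\epsilon,m),\qquad S^{(2)}=\operatorname{diag}(\epsilon,m,m).$$

**Theorem 3 (Normal z-Statistics under a Known Algorithm).** Let $\hat\theta_T$ be any estimator and $\hat s_T(c)>0$ any standard errors. Suppose that under this algorithm, for every $c\ne0$:

(i) $\sqrt T\,c^\top(\hat\theta_T-\theta)/\hat s_T(c)\xrightarrow{D}\mathcal N(0,1)$ uniformly over $\theta\in\Theta$;

(ii) at $\theta=0$, $\ \hat s_T(c)^2\le\kappa\,c^\top(S^{(J_T)})^{-1}c$ with probability tending to one.

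Then
$$\kappa\ \ge\ \frac{1-\epsilon}{2\epsilon}.$$

The constant is sharp. The forced-exploration estimator has covariance $I/\epsilon\preceq(m/\epsilon)(S^{(j)})^{-1}$, so it satisfies (i) and (ii) for every larger $\kappa$.

In contrast, the AW-LS standard errors satisfy (ii) with $\kappa=2$. Indeed, the diagonal entries of $\hat V_TS^{(J_T)}$ approach either $1$ or $2(q+\epsilon)/(\sqrt q+\sqrt\epsilon)^2<2$. The projected intervals use these standard errors and cover all contrasts simultaneously.

## 4 Related Work

Adaptive weights give asymptotically normal statistics for scalar targets in Hadad et al. (2021), Bibaut et al. (2021), Ying et al. (2023), Lin et al. (2025) and Leiner et al. (2026). Zhang, Janson and Murphy (2020) standardize within batches. These papers construct procedures, whereas Theorem 1 bounds every procedure satisfying Conditions 1 and 2. Niu and Ren (2025) give simulation evidence that normal approximations for weighted estimators can inflate the type I error.

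The closest lower bounds are those of Khamaru et al. (2021) and Lattimore (2023). They show that adaptivity costs logarithmic factors in fixed dimension. Their bounds do not distinguish conservative from calibrated procedures. To our knowledge, the bound (1) and the polynomial separation between these two classes are new.

Hirano and Porter (2023) and Adusumilli (2023) derive limit experiments and power envelopes for a given algorithm. Chen and Andrews (2023) show that coverage *conditional* on an unrestricted adaptive design leaves only the last batch usable. We require only unconditional coverage. In the proof of Theorem 3, a conditional property is derived from unconditional normality.

Several of our tools are borrowed. Conditional rejection probabilities, and the adaptation that maximizes them, come from Proschan and Hunsberger (1995) and Müller and Schäfer (2001). The difficulty of matching these probabilities when there are nuisance parameters was studied by Posch et al. (2004) and Gutjahr et al. (2011). Lemma 1 is a form of the composition rule for Gaussian trade-off functions (Dong et al., 2022), and the passage from power to length is due to Pratt (1961). Analytic continuation in problems with nuisance parameters goes back to Linnik (1968). The forced-exploration estimator is rejection sampling, as in Dudík et al. (2012).

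## 5 Worked Examples

The numbers in this section are evaluations of formulas, not simulations. Appendix A.5 contains the calculations.

**A treatment effect with three arms.** Let $c=e_1-e_2$, and let the schedule favor arm 1 in the first half and arm 2 in the second. Consider a two-batch greedy algorithm that starts with arm 1. It follows this schedule with probability tending to one whenever arm 2 is the unique best arm, so the example does not rely on tied arms.

The Cramér–Rao bound is $4/(1-\epsilon)$, and the AW-LS variance is $V_{\rm AW}=8/(\sqrt q+\sqrt\epsilon)^2\le8$. However,
$$\frac1{(2+\sqrt2)\,\epsilon}\ \le\ V^*\ \le\ \frac1{(2+\sqrt2)\,\epsilon}+\frac3q .\tag{3}$$
The table compares 95% sets, with limiting lengths multiplied by $\sqrt T$.

| $\epsilon$ | $V_{\rm AW}$ | Lower bound on $V^*$ | Length of projected interval | Lower bound on expected length of any valid calibrated set |
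|---|---|---|---|---|
| 0.05 | 5.82 | 5.86 | 13.5 | 7.9 |
| 0.01 | 6.73 | 29.3 | 14.5 | 17.8 |
| 0.001 | 7.53 | 293 | 15.3 | 56.3 |

For every $\epsilon\le0.05$ we have $V_{\rm AW}<V^*$. The non-projected interval is calibrated, so by Corollary 1(ii) it violates Condition 1.

**Effect moderation with two actions.** Let $X_t$ be uniform on $\{0,1\}$, and take the linear model from the simulations of ZJM,
$$\mathbb E[Y_t\mid X_t,A_t]=(1,X_t)\,\theta_0+A_t\,(1,X_t)\,\theta_1 .$$
The target is the coefficient of $A_tX_t$. Let the schedule favor action 0 in the first half and action 1 in the second. The Cramér–Rao bound is $16$ and $V_{\rm AW}\le32$, but $V^*\ge4/(5\epsilon)$.

The order $1/\epsilon$ in these examples is the largest possible loss. Forced exploration always gives $V^*\le c^\top(\epsilon\Sigma)^{-1}c\le(q/\epsilon)\,c^\top S^{-1}c$.

## 6 Discussion

**What to improve.** Over-coverage is often read as a sign of inefficiency. In the examples above it is necessary for the optimal rate. General improvements on projection should aim at shorter conservative intervals.

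**Approximate calibration.** For fixed $\delta$, the bound (2) is continuous as $\eta\to0$, but some remainder is unavoidable. One can report the empty set with probability $\alpha-\eta$, and otherwise report the projected interval of level $1-\eta$. This satisfies both conditions, and in the first example its length is $O(\sqrt{\log(1/\eta)/T})$. The factor $\epsilon^{-1/2}$ thus concerns asymptotically exact calibration, which is what a central limit theorem provides.

**Remaining questions.** The procedure in Theorem 2 is tuned to one schedule and may be uninformative on others. We do not determine which variances can be attained at several schedules simultaneously. For a known algorithm, Theorem 3 concerns all contrasts, and bounds on standard errors that hold with probability tending to one. It does not settle the case of a single contrast.

# Appendix

## A The Power Envelope

### A.1 Definitions

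Set $\Psi_s(u)=1$ for $u\ge1$. Then $\Psi_s$ is continuous, nondecreasing, concave and subadditive on $[0,\infty)$. Moreover $\Psi_s\circ\Psi_{s'}=\Psi_{s+s'}$ and $|\Psi_s-\Psi_{s'}|\le|s-s'|$.

For $k\in c^\perp$, let $g(k)=\min_p\|k\|_{G(p)}$. Let $|\cdot|_*$ be the norm on $c^\perp$ whose unit ball is the convex hull of the compact set $\{k:g(k)\le1\}$. Then $|k|_*\le g(k)$, and every $k$ is a finite sum of vectors $k_i\in c^\perp$ with $\sum_ig(k_i)\le|k|_*$. Also,
$$\sup_{|k|_*\le1}D^\top k=\max_p\ \sup\{D^\top k:\ k\perp c,\ \|k\|_{G(p)}\le1\}=N(D).\tag{4}$$

Call $h\in\mathbb R^d$ *null* if $c^\top h=1$. For null vectors $h_1,\dots,h_n$, put $k_j=h_j-h_{j+1}$ and define
$$L_n=\|h_n\|_{S_n},\qquad L_j^2=\|h_j\|_{S_j}^2+\Big(L_{j+1}+\sqrt{1-j/n}\;|k_j|_*\Big)^2\quad(j<n).\tag{5}$$
Lemma 2 below shows that the minimum of $L_1$ is $1/\sqrt{V^*}$.

### A.2 Main Argument for Theorem 1

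Fix $\mathbf p$, $\theta$ and $\delta$. Let $\mathbb E_h$ denote expectation under $\mathbf p$ and the parameter $\theta+\delta h/\sqrt T$. *Rejection* means the event $c^\top\theta+\delta/\sqrt T\notin C_T$. For null $h$, this is the event of non-coverage.

Let $B_j(h)$ be the conditional probability of rejection given the first $j$ batches. It is defined for every history by integrating over the later rounds and the seed. Let $B_j^r(h)$ be the same quantity when the later batches use another fixed sequence of rules $r$. We must bound $B_0(0)$.

Call a sequence of nonnegative random variables $\Delta_T$ a *remainder* if
$$\limsup_T\mathbb E_0\Delta_T\le M\,\Psi_{M|\delta|}(\eta)$$
for some constant $M$ of the kind allowed in the theorem. Remainders are closed under sums and under conditional expectation with respect to $\mathbb E_0$. By Jensen's inequality and subadditivity, they are also closed under applying $\Psi_{M'|\delta|}$ for any such constant $M'$.

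Write $U\lesssim U'$ if $U\le U'+\Delta_T$ for a remainder $\Delta_T$. This relation is transitive, and it is preserved by these conditional expectations and by $\Psi_{M'|\delta|}$.

**All continuations agree under the null.** Fix $1\le j<n$, a null $h$, and continuations $r,r'$. Consider the algorithm that follows $\mathbf p$ for $j$ batches, then uses $r$ if $B_j^r(h)\ge B_j^{r'}(h)$ and $r'$ otherwise. Since $C_T$ depends only on the log and the seed, its non-coverage probability under this algorithm is $\mathbb E_h\max\{B_j^r(h),B_j^{r'}(h)\}$. Conditions 1 and 2 give
$$\mathbb E_h\big(B_j^r(h)-B_j^{r'}(h)\big)_+=\mathbb E_h\max\{B_j^r(h),B_j^{r'}(h)\}-\mathbb E_hB_j^{r'}(h)\le\eta+o(1).$$
Applying Lemma 1 with $L=0$ to the first $j$ batches shows that $(B_j^r(h)-B_j^{r'}(h))_+$ is a remainder. Thus
$$B_j^r(h)\lesssim B_j^{r'}(h).\tag{6}$$

**Moving between null parameters.** Let $h,h'$ be null. Let $r$ use a rule attaining $g(h-h')$ in all remaining batches, and put $s=|\delta|\sqrt{1-j/n}\,g(h-h')$. Then
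$$B_j(h)\underset{(a)}{\lesssim}B_j^r(h)\underset{(b)}{\lesssim}\Psi_s\big(B_j^r(h')\big)\underset{(c)}{\lesssim}\Psi_s\big(B_j(h')\big).$$

- Steps (a) and (c) are (6), at $h$ and at $h'$.
- Step (b) is Lemma 1 with $L=0$, applied to the remaining batches with the history held fixed.

Now decompose $h-h'$ as in Appendix A.1 and apply this inequality to each piece. All intermediate points are null, so
$$B_j(h)\lesssim\Psi_{|\delta|\sqrt{1-j/n}\,|h-h'|_*}\big(B_j(h')\big).\tag{7}$$

**Backward induction.** Take null $h_1,\dots,h_n$ minimizing $L_1$. We claim that for $j=n,\dots,1$,
$$B_{j-1}(0)\lesssim\Psi_{|\delta|L_j}\big(B_{j-1}(h_j)\big).\tag{8}$$
Since $B_n(h)$ does not depend on $h$, the case $j=n$ is Lemma 1 with $L=0$. If (8) holds for $j+1$, then (7) gives
$$B_j(0)\lesssim\Psi_{L}\big(B_j(h_j)\big),\qquad L=|\delta|\big(L_{j+1}+\sqrt{1-j/n}\,|k_j|_*\big).$$
Take the conditional expectation under $\mathbb E_0$ given the first $j-1$ batches, and apply Lemma 1 to batch $j$ with $F=B_j(h_j)$. Because $L^2+\delta^2\|h_j\|_{S_j}^2=\delta^2L_j^2$, this proves (8) for $j$.

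Finally, $B_0(h_1)\le\alpha+o(1)$ by Condition 1, and $L_1=1/\sqrt{V^*}$ by Lemma 2. So (8) with $j=1$ gives (2). ∎

### A.3 Lemmas

**Lemma 1 (Gaussian Shifts).** Consider a block of batches with fixed rules. Let $S'$ be the sum of their matrices $G(p)/n$. Let $P$ and $Q$ be the laws of the block under two parameters that differ by $v/\sqrt T$. For $L\ge0$,
$$\mathbb E_Q\Psi_L(F)\le\Psi_{\sqrt{L^2+\|v\|_{S'}^2}}(\mathbb E_PF)+o(1),$$
uniformly over measurable functions $F$ of the block with values in $[0,1]$.

*Proof.* Condition on the contexts and actions, which have the same law under $P$ and $Q$. Put $\hat s^2=T^{-1}\sum_t(\phi_t^\top v)^2$, summing over the block. Append an independent variable $\zeta$ that is $\mathcal N(0,1)$ under $P$ and $\mathcal N(L,1)$ under $Q$.

The test that rejects when $\zeta\ge-\Phi^{-1}(F)$ has conditional size $\mathbb E_PF$ and conditional power $\mathbb E_Q\Psi_L(F)$. The two conditional laws are Gaussian with identity covariance, and their means are at distance $\sqrt{L^2+\hat s^2}$. The Neyman–Pearson lemma gives the conditional inequality with $\hat s$ in place of $\|v\|_{S'}$.

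Replacing $\hat s$ by $\|v\|_{S'}$ costs at most $\big|\hat s-\|v\|_{S'}\big|$, whose expectation tends to zero. Jensen's inequality removes the conditioning. ∎

**Lemma 2 (Duality).** The minimum $L$ of $L_1$ over null $h_1,\dots,h_n$ equals $1/\sqrt{V^*}$.

*Proof.* Treat $h_j\in\mathbb R^d$ and $k_j\in c^\perp$ as free variables in (5). Then $L_1$ is a norm on $(\mathbb R^d)^n\times(c^\perp)^{n-1}$, built from nested $\ell_2$ and $\ell_1$ sums. Let $E$ be the subspace on which $k_j=h_j-h_{j+1}$ for all $j$. On $E$ all the $c^\top h_j$ are equal. Hence $L$ is attained and positive, and the functional $c^\top h_n$ has norm $1/L$ on $E$. By the Hahn–Banach theorem, $1/L$ is the smallest norm of a linear extension to the whole space.

Write a functional on the whole space as $\sum_jb_j^\top h_j-\sum_{j<n}y_j^\top k_j$, and put $D_j=b_1+\dots+b_j$. Summation by parts shows that on $E$ it equals
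$$D_n^\top h_n+\sum_{j<n}(D_j-y_j)^\top k_j .$$
It therefore extends $c^\top h_n$ exactly when $D_n=c$ and each $y_j-D_j$ is a multiple of $c$. In that case $N(y_j)=N(D_j)$.

The dual of an $\ell_2$ sum is an $\ell_2$ sum, and the dual of an $\ell_1$ sum is a maximum. By (4), the squared norm of the extension is $R_1$, where
$$R_n=b_n^\top S_n^{-1}b_n,\qquad R_j=b_j^\top S_j^{-1}b_j+\max\Big\{R_{j+1},\ \frac{N(D_j)^2}{1-j/n}\Big\}.$$
Unrolling this recursion gives the maximum in (1). Thus $1/L^2=V^*$. ∎

### A.4 Attaining the Envelope: Proof of Theorem 2

**Planned weights.** Let $b_1,\dots,b_n$ attain (1). For $t$ in batch $j$, put $\bar p_t=p_j$ and $\bar u_t=S_j^{-1}b_j$. Define
$$\bar D_t=\frac1T\sum_{s\le t}G(\bar p_s)\bar u_s,\qquad\bar Q_t=\frac1T\sum_{s\le t}\|\bar u_s\|_{G(\bar p_s)}^2 .$$
Both are affine in $t$ within each batch. We claim that
$$\bar Q_t+\frac{N(\bar D_t)^2}{1-t/T}\le V^*\qquad(0\le t\le T),\tag{9}$$
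where the fraction is $0$ at $t=T$.

At the endpoints of batches, this follows from (1). On each of the first $n-1$ batches the left side is convex in $t$, since $(D,w)\mapsto N(D)^2/w$ is jointly convex for $w>0$. On the last batch $N(\bar D_t)=n(1-t/T)N(b_n)$, so the left side is affine. This proves (9). The last identity also shows that $N(\bar D_t)/(1-t/T)$ is bounded uniformly in $t<T$ and $T$.

**Weights after a deviation.** Let $\tau$ be the number of initial rounds in which $\pi_t=\bar p_t$. Use $u_t=\bar u_t$ for $t\le\tau$. For $t>\tau$, let $\lambda_t$ minimize $\|\bar D_\tau-\lambda c\|_{G(\pi_t)^{-1}}$ and use
$$u_t=-\frac{G(\pi_t)^{-1}(\bar D_\tau-\lambda_tc)}{1-\tau/T}.$$
Each $u_t$ is a function of $\pi_1,\dots,\pi_t$, so it is predictable. For $t>\tau$ we have $\|u_t\|_{G(\pi_t)}\le N(\bar D_\tau)/(1-\tau/T)$, so the weights are uniformly bounded.

Let $\Lambda_T$ be the average of $\lambda_{\tau+1},\dots,\lambda_T$, with $\Lambda_T=1$ if $\tau=T$. By construction and (9),
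$$\frac1T\sum_tG(\pi_t)u_t=\Lambda_Tc,\qquad Q_T:=\frac1T\sum_t\|u_t\|_{G(\pi_t)}^2\le V^* .$$

**Asymptotic normality.** Let $\tilde\theta_T$ be the ordinary least-squares estimator and $\zeta$ an independent standard normal variable. Put
$$\hat\psi_T=\Lambda_Tc^\top\tilde\theta_T+\frac1T\sum_tu_t^\top\phi_t\,(Y_t-\phi_t^\top\tilde\theta_T)+\sqrt{\frac{V^*-Q_T}{T}}\;\zeta .$$
Then $\sqrt T(\hat\psi_T-\Lambda_Tc^\top\theta)$ equals
$$\frac1{\sqrt T}\sum_tu_t^\top\phi_t\,\xi_t+\sqrt{V^*-Q_T}\;\zeta+\Big[\frac1{\sqrt T}\sum_tu_t^\top\big(G(\pi_t)-\phi_t\phi_t^\top\big)\Big](\tilde\theta_T-\theta).$$

Consider any sequence of parameters and algorithms. The bracket is a normalized sum of bounded martingale differences, so it is $O_P(1)$. Likewise $T^{-1}\sum_t(\phi_t\phi_t^\top-G(\pi_t))$ and $T^{-1}\sum_t\phi_t\xi_t$ are $o_P(1)$. Since $G(\pi_t)\succeq\epsilon\Sigma$, it follows that $\tilde\theta_T-\theta=o_P(1)$, and the last term vanishes.

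Write $\zeta$ as a normalized sum of $T$ further standard normals, revealed after round $T$. The first two terms then form a martingale array. Its conditional variances sum to exactly $V^*$, and its conditional fourth moments sum to $O(1/T)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limit $\mathcal N(0,V^*)$. The sequence was arbitrary, so the convergence is uniform. ∎

### A.5 Corollaries and Examples

**Corollary 1.** By Fubini's theorem,
$$\sqrt T\,\mathbb E|C_T|=\int\mathbb P\big(c^\top\theta+\delta/\sqrt T\in C_T\big)\,d\delta .$$
With $\zeta\sim\mathcal N(0,1)$, Fatou's lemma and (2) bound the lower limit from below by
$$2\sqrt{V^*}\int_0^\infty\Phi(z_{1-\alpha}-u)\,du=2\sqrt{V^*}\;\mathbb E(z_{1-\alpha}-\zeta)_+\ \ge\ 2z_{1-\alpha}\sqrt{V^*}.$$
For (ii), the limiting power is at least $\Phi(|\delta|/\sqrt V-z_{1-\alpha/2})$. So (2) gives $|\delta|/\sqrt V-z_{1-\alpha/2}\le|\delta|/\sqrt{V^*}-z_{1-\alpha}$ for all $\delta$. Let $|\delta|\to\infty$. ∎

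**Corollary 2.** Let $I_j=p_j(1)p_j(2)/\{n(p_j(1)+p_j(2))\}$. Taking $b_j=(I_j/I_{\rm con})\,c$ in (1) makes every $N$ term zero and gives $V^*\le1/I_{\rm con}$.

For the other direction, take $h_j=\beta_je_1-(1-\beta_j)e_2$, so that $\|h_j\|_{S_j}^2=I_j$ and $k_j=(\beta_j-\beta_{j+1})(e_1+e_2)$. Favoring arm 3 shows that $|e_1+e_2|_*\le\sqrt{2\epsilon}$. The triangle inequality for the norm in Lemma 2 gives $L_1\le\sqrt{I_{\rm con}}+\sum_j|k_j|_*$. ∎

**Three arms.** Take $h_1=-e_2$ and $h_2=e_1$. Then $\|h_j\|_{S_j}^2=\epsilon/2$ and $|k_1|_*\le\sqrt{2\epsilon}$. By Lemma 2,
$$1/V^*\le\epsilon/2+\big(\sqrt{\epsilon/2}+\sqrt\epsilon\big)^2=(2+\sqrt2)\,\epsilon .$$

For the upper bound, put $v=1/(2+\sqrt2)$, $x=(1+v)/2$ and $y=v/2$, and take $b_1=(x,-y,0)$. Then $N(b_1)^2=(x-y)^2/(2\epsilon)$. The two terms in (1) are
$$\frac{2y^2+(x-y)^2}{\epsilon}+\frac{2x^2}q\qquad\text{and}\qquad\frac{2y^2+2(1-x)^2}{\epsilon}+\frac{2x^2+2(1-y)^2}q .$$
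Both numerators over $\epsilon$ equal $v$, and both numerators over $q$ are less than $3$. This proves (3).

Here $\Sigma=I$, and the first two diagonal entries of $K_T$ tend to $(\sqrt q+\sqrt\epsilon)/2$, which gives $V_{\rm AW}$. The quantity $\epsilon V_{\rm AW}=8/(1+\sqrt{q/\epsilon})^2$ increases with $\epsilon$. At $\epsilon=0.05$ it is less than $0.2911<v$.

**Two actions.** Reparametrize by the four cell means, with basis vectors $e_{xa}$. This changes neither $V^*$ nor the AW-LS intervals. Now $c=e_{11}-e_{10}-e_{01}+e_{00}$, $S=I/4$, $\Sigma=I/2$ and $K_T\to(\sqrt q+\sqrt\epsilon)I/4$. This gives the Cramér–Rao bound $16$ and $V_{\rm AW}=32/(\sqrt q+\sqrt\epsilon)^2$.

Take $h_1=(e_{11}-e_{01})/2$ and $h_2=(e_{00}-e_{10})/2$, so that $\|h_j\|_{S_j}^2=\epsilon/8$. Their difference is
$$k_1=\tfrac12(e_{11}-e_{00})+\tfrac12(e_{10}-e_{01}).$$
Each summand is orthogonal to $c$ and involves one action per context, so it has $g=\sqrt\epsilon/2$. Hence $|k_1|_*\le\sqrt\epsilon$, and
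$$1/V^*\le\epsilon/8+\big(\sqrt{\epsilon/8}+\sqrt{\epsilon/2}\big)^2=5\epsilon/4 .$$

## B Known Algorithms: Proof of Theorem 3

Suppose that $\kappa<m/\epsilon$. Since $m/\epsilon>1$, we may enlarge $\kappa$ so that $\kappa>1$. We show that the estimator must be median-unbiased conditionally on the algorithm's choice, and that this forces its tails to be too heavy.

### B.1 Passing to the Limit

Let $Z_T'$ and $Z_T''$ be the sums of $\phi_tY_t/\sqrt T$ over the two halves, and let $H_T=\sqrt T\hat\theta_T$. By (i) and (ii), $H_T$ is tight at $\theta=0$. Pass to a subsequence along which $(Z_T',Z_T'',J_T,H_T)$ converges at $\theta=0$ to $(Z',Z'',J,H)$, with law $P_0$.

The log-likelihood ratio of $\theta=h/\sqrt T$ to $\theta=0$ is
$$h^\top(Z_T'+Z_T'')-\tfrac12h^\top S^{(J_T)}h+o_P(1).$$
By the central limit theorem in each half, the limiting likelihood ratio has mean one. Le Cam's first and third lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6) give contiguity. They also give convergence under $h/\sqrt T$ to the law $P_h$ with
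$$\frac{dP_h}{dP_0}=\exp\big(h^\top(Z'+Z'')-\tfrac12h^\top S^{(J)}h\big).\tag{10}$$
Under $P_h$, the variables $Z_3'\sim\mathcal N(qh_3/2,\,q/2)$ and $Z_3''\sim\mathcal N(\epsilon h_3/2,\,\epsilon/2)$ are independent, and $J=1$ exactly when $Z_3'>0$.

By contiguity, (ii) also holds at $h/\sqrt T$. The portmanteau theorem for open sets then gives, for all $h$, $c\ne0$ and $x>0$,
$$P_h\big(c^\top(H-h)>0\big)\le\tfrac12,\tag{11}$$
$$P_h\Big(J=j,\ |c^\top(H-h)|>x\sqrt{\kappa\,c^\top(S^{(j)})^{-1}c}\Big)\le2\Phi(-x).\tag{12}$$

### B.2 The Median Bias Is Analytic

Choose $\gamma>0$ so small that
$$\kappa':=\kappa\,(1+\gamma/\epsilon)\ <\ \rho:=\frac{m+\gamma}{\epsilon+\gamma}.$$
Give $h$ the prior $\mathcal N(\nu,\gamma^{-1}I)$, with $\nu\in\mathbb R^3$ arbitrary, and let $\mathbb E$ refer to the joint law. By (10), the conditional law of $h$ given $(Z',Z'',J,H)$ is $\mathcal N(\mu,\Omega_J)$, where $\mu$ is a statistic and $\Omega_j=(S^{(j)}+\gamma I)^{-1}$. With $\omega=1/(m+\gamma)$,
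$$\Omega_1=\omega\operatorname{diag}(1,\rho,1),\qquad\Omega_2=\omega\operatorname{diag}(\rho,1,1),\qquad\kappa\,(S^{(j)})^{-1}\preceq\kappa'\,\Omega_j .$$

Put $U=H-\mu$ and $\Gamma_j(u)=\mathbb E\big[\mathbb 1_{J=j}\,(2\Phi(u^\top U)-1)\big]$. For real $c\neq0$,
$$f_j(c):=\mathbb E\big[\mathbb 1_{J=j}\operatorname{sign}(c^\top(H-h))\big]=\Gamma_j\Big(c\big/\sqrt{c^\top\Omega_jc}\Big).$$
Under the joint law, $c^\top(H-h)=0$ has probability zero. Applying (11) to $c$ and $-c$ gives
$$f_1(c)+f_2(c)=0.\tag{13}$$

Let $w$ be real with $\|w\|_{\Omega_j}=1$, and let $0<\lambda<1/\kappa'$. Then
$$(1-\lambda)^{-1/2}\,\mathbb E\Big[\mathbb 1_{J=j}\,e^{\frac{\lambda}{1-\lambda}(w^\top U)^2/2}\Big]\underset{(a)}{=}\mathbb E\Big[\mathbb 1_{J=j}\,e^{\lambda(w^\top(H-h))^2/2}\Big]\underset{(b)}{\le}(1-\lambda\kappa')^{-1/2}.$$

- Equality (a) holds because $w^\top(H-h)$ is conditionally $\mathcal N(w^\top U,1)$ on $\{J=j\}$.
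- Inequality (b) follows from (12).

Hence $\mathbb E[\mathbb 1_{J=j}\,e^{(w^\top U)^2/2}]$ is locally bounded on $\{w:\|w\|_{\Omega_j}^2<1/(\kappa'-1)\}$. The function $2\Phi-1$ is entire and odd, and $|2\Phi(x+iy)-1|\le1+|y|e^{y^2/2}$. So the integrand defining $\Gamma_j$ has locally bounded absolute expectation on
$$\mathcal T_j=\big\{u\in\mathbb C^3:\ \|\operatorname{Im}u\|_{\Omega_j}^2<1/(\kappa'-1)\big\}.$$
By Cauchy's formula and Fubini's theorem, $\Gamma_j$ is holomorphic on $\mathcal T_j$. It is also odd.

### B.3 Separating the Two Designs

For real $c$ near $(1,1,0)$, put $c(s)=(c_1,e^{is}c_2,c_3)$ and
$$r_1(s)=e^{is}\sqrt{\omega\big(\rho c_2^2+e^{-2is}(c_1^2+c_3^2)\big)},\qquad r_2(s)=\sqrt{\omega\big(\rho c_1^2+c_3^2+e^{2is}c_2^2\big)} .$$
For $s\in[0,\pi]$ both radicands have positive real part, and we take principal roots. Then $r_j(s)^2=c(s)^\top\Omega_jc(s)$, so $u_j(s)=c(s)/r_j(s)$ satisfies $u_j^\top\Omega_ju_j=1$. At $c=(1,1,0)$ this gives
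$$\|\operatorname{Im}u_j\|_{\Omega_j}^2=\frac{\bar u_j^\top\Omega_ju_j-1}2\le\frac12\Big(\frac{\rho+1}{\rho-1}-1\Big)=\frac1{\rho-1}<\frac1{\kappa'-1}.$$
By continuity, $u_j(s)\in\mathcal T_j$ for all $s\in[0,\pi]$ and all real $c$ near $(1,1,0)$. Thus
$$s\longmapsto\Gamma_1(u_1(s))+\Gamma_2(u_2(s))$$
is holomorphic on a connected neighborhood of $[0,\pi]$. For small purely imaginary $s$, the vector $c(s)$ is real and both roots are positive, so this function is zero by (13). It is therefore zero at $s=\pi$.

At $s=\pi$ the vector $c(\pi)$ is again real, but now $r_1(\pi)<0<r_2(\pi)$. Since $\Gamma_1$ is odd,
$$-f_1(c(\pi))+f_2(c(\pi))=0 .$$
Together with (13), this shows that $f_1$ vanishes near $(1,-1,0)$. It is real-analytic on the connected set $\mathbb R^3\setminus\{0\}$, so it vanishes there. In particular $f_1(e_3)=0$.

This holds for every prior mean $\nu$. The bounded function $h\mapsto E_h[\mathbb 1_{J=1}\operatorname{sign}(H_3-h_3)]$, where $E_h$ is expectation under $P_h$, therefore has zero convolution with a Gaussian density. So it vanishes almost everywhere, and
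$$P_h(J=1,\ H_3\le h_3)\ge\tfrac12P_h(J=1)\quad\text{for almost every }h.\tag{14}$$

### B.4 The Tail Contradiction

By Fubini's theorem, fix $h_1,h_2$ such that (14) holds for almost every $h_3$. Let $h=(h_1,h_2,-x)$ and $h^0=(h_1,h_2,0)$, with $x\to\infty$ through values for which (14) holds. Define
$$\mathcal E=\big\{J=1,\ H_3\le-x,\ Z_3''\ge-\epsilon x/2-\sqrt{\epsilon/2}\big\}.$$
By (14) and the independence of $Z_3''$ and $J$,
$$P_h(\mathcal E)\ge\big(\tfrac12-\Phi(-1)\big)\,\Phi\big(-x\sqrt{q/2}\big)\ge\exp\big(-qx^2/4-O(x)\big).$$
On $\mathcal E$ we have $Z_3'>0$. Since $m=(q+\epsilon)/2$, equation (10) gives, on $\mathcal E$,
$$\frac{dP_{h^0}}{dP_h}=\exp\big(x(Z_3'+Z_3'')+mx^2/2\big)\ge\exp\big((q-\epsilon)x^2/4-O(x)\big).$$
Multiplying these two bounds,
$$P_{h^0}(J=1,\ H_3\le-x)\ge\exp\big(-\epsilon x^2/4-O(x)\big).$$
By (12), the same probability is at most $2\exp(-mx^2/(2\kappa))$. Letting $x\to\infty$ gives $\kappa\ge2m/\epsilon$, which contradicts $\kappa<m/\epsilon$. Hence $\kappa\ge m/\epsilon=(1-\epsilon)/(2\epsilon)$. ∎
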